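\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{tw}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{df}{Definition}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\par\medskip\noindent #1}

\begin{document}

\begin{frontmatter}

\title{On the Sharp Drift Constant for Higher-Order Skewed SV-CHARME Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A first-order skewed SV-CHARME model with regular noise is geometrically ergodic if, far from the origin, its conditional second moment is at most $\rho<1$ times the squared last observation. For models of order $p$, with the largest of the $p$ squared lags in place of the last one, we show that the sharp bound on $\rho$ is a constant $r_p$ which tends to zero. Below $r_p$ every model with regular noise is geometrically ergodic, and above $r_p$ there are transient models with smooth trends and constant volatility. We prove that $r_2=e^{-1/e}$, that an explicit recursion gives $r_p$ exactly when $p\le4$, and that $p\,r_p$ converges to a limit in $[2,\,2.6)$.
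\end{abstract}

\begin{keyword}
Markov switching\sep geometric ergodicity\sep transience\sep drift condition\sep mixture models
\end{keyword}

\end{frontmatter}

\section{Introduction}

The level and the volatility of a financial series usually depend on several past observations, and the form of this dependence changes from one period to another. Conditional heteroscedastic autoregressive mixtures of experts (CHARME) describe both features by letting a hidden Markov chain choose among finitely many nonparametric models. Stockis, Franke and Tadjuidje Kamgaing (2010) \cite{SFT} gave conditions for their geometric ergodicity. Rydlewski and Snarska (2012) \cite{RS} added a skewness term and obtained the skewed stochastic volatility (SV) CHARME model. Their growth condition asks that the conditional second moment of the next observation, divided by the square of the present one, stay below a constant smaller than $1$ at infinity. They formulate it for one lag and regard this restriction as involving no loss of generality.

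With several lags, growth is commonly controlled in one of two ways. The first uses a weighted sum of the lags. G\'omez-Garc\'{\i}a, Fadili and Chesneau (2020) \cite{GFC}, for example, obtain stationarity and weak dependence of CHARME models with independent regimes from Lipschitz bounds of this type. The second uses the largest lag, and needs no knowledge of which lag matters at a given state. For a single regime with additive noise, An and Huang (1996) \cite{AH} showed that a trend bounded by $c\max_j|x_j|+c'$ with $c<1$ gives geometric ergodicity, whatever the order. It is tempting to expect the same constant $1$ in the presence of switching.

Sharper criteria are available when more is known about the coefficients. Yao and Attali (2000) \cite{YA} treated Markov switching through the average logarithm of growth constants given separately for each regime. Cline and Pu (2004) \cite{CP} related the stability of threshold AR-ARCH models to a Lyapunov exponent. These criteria concern a given model and do not say how much a bound on the conditional second moment alone can guarantee. Razumikhin-type theorems, such as that of Wu, Mao and Kloeden (2013) \cite{WMK}, compare an expectation with the largest of the past expectations. In our problem the maximum stands inside the expectation, and this changes the answer.

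The reason is already visible for two lags. Suppose that the squared observation moves from a level $Y$ to $e\rho Y$ with probability $1/e$, and to almost zero otherwise. In the second case the old level is still among the lags, so the process may return to $\rho Y$ in the next step. The conditional mean never exceeds $\rho$ times the larger lag, yet the logarithm of the level gains $\log\rho+1/e$ per cycle on average. We are thus led to a gambling problem with logarithmic utility, as in Kelly (1956) \cite{Kel}. We bound its value by the excessive function method of Dubins and Savage (1965) \cite{DS}. The passage from a logarithmic drift to a geometric drift of a small power is also classical; see Hajek (1982) \cite{Haj} and \cite{CP}.

Our aim is to find the best constant $r_p$ in the condition of \cite{RS} when it is extended to $p$ lags through the maximum norm. We work with independent innovations having continuous positive densities and with volatilities locally bounded away from zero. Theorem~\ref{t1} identifies $r_p$ with the critical value of the gambling problem. Every model below $r_p$ is geometrically ergodic, and above $r_p$ some model, with a suitable finite number of regimes, is transient. Theorem~\ref{t2} gives
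\[
r_1=1,\qquad r_2=e^{-1/e}\approx0.6922,\qquad r_3\approx0.5366,\qquad r_4\approx0.4405 .
\]
It also shows that the recursion producing these values fails for every $p\ge5$, and that $r_p\sim\Gamma/p$ with $2\le\Gamma<2.6$. Theorem~\ref{t3} shows that a quadratic drift function, the tool of \cite{RS}, cannot go beyond the smaller constant $1/p$. To our knowledge, these thresholds have not been determined before, even for $p=2$.

\section{The Skewed SV-CHARME model of order $p$}

Write $\X_t=(X_t,\dots,X_{t-p+1})$ and $\|x\|=\max_j|x_j|$ for $x\in\R^p$. The model is
\begin{equation}\label{model}
X_t=m_{Q_t}(\X_{t-1})+\sigma_{Q_t}(\X_{t-1})\,\epsilon_t+A_{Q_t}(\X_{t-1})\,\iota_t^2 ,
\end{equation}
where $Q_t\in\{1,\dots,K\}$ is the hidden regime and $m_k,\sigma_k,A_k$ are the trend, volatility and skewness functions of regime $k$.

\subsection{Model definition}

\begin{ass}\label{a1}
$\{Q_t\}$ is an irreducible aperiodic Markov chain with transition probabilities $a_{ik}$.
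\end{ass}
\begin{ass}\label{a2}
Each of $\{\epsilon_t\}$ and $\{\iota_t\}$ is iid, and the three sequences $\{Q_t\}$, $\{\epsilon_t\}$, $\{\iota_t\}$ are independent.
\end{ass}
\begin{ass}\label{a3}
The variables $\epsilon_t$ and $\iota_t$ have mean $0$, variance $1$ and continuous positive densities $f$ and $g$, and $\kappa=E\iota_t^4<\infty$.
\end{ass}
\begin{ass}\label{a4}
The functions $m_k$, $\sigma_k>0$ and $A_k>0$ are Borel, and $m_k$, $\sigma_k$, $1/\sigma_k$, $A_k$ are bounded on compact sets.
\end{ass}

These are the regularity conditions of \cite{RS}, with full independence and a local lower bound on the volatility required explicitly. The process $Z_t=(Q_t,\X_t)$ is a Markov chain, whose kernel we denote by $P$. Define the \emph{growth index}
\[
\lambda=\max_i\limsup_{\|x\|\to\infty}
\frac{\sum_{k}a_{ik}\bigl(m_k^2(x)+\sigma_k^2(x)+\kappa A_k^2(x)+2m_k(x)A_k(x)\bigr)}{\|x\|^2}.
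\]
The numerator is $E(X_1^2\mid Z_0=(i,x))$. For $p=1$, the growth assumption of \cite{RS} reads $\lambda<1$.

\begin{df}
A nonnegative sequence $\{Y_t\}_{t\ge0}$, adapted to a filtration $\{\F_t\}$, is $(p,\rho)$-admissible if $Y_0=1$ and
\[
E(Y_t\mid\F_{t-1})\le\rho M_{t-1}\quad(t\ge1),\qquad
M_t=\max\{Y_s:\ s\ge0,\ t-p<s\le t\}.
\]
The number $\rho\ge0$ is safe for order $p$ if $E\log Y_\tau\le0$ for every such sequence and every bounded stopping time $\tau$. We let $r_p$ be the supremum of the safe numbers.
\end{df}

Here $\log0=-\infty$. Since $M_t\le M_{t-1}+Y_t$, we have $EM_t\le(1+\rho)^t$, so these expectations exist in $[-\infty,\infty)$. Every $\rho<r_p$ is safe, and $r_{p+1}\le r_p\le1$. If $\{Y_t\}$ is $(p,\rho)$-admissible, then directly from the definition
\begin{equation}\label{scale}
\{\gamma^tY_t\}\ \text{ is }\
\begin{cases}(p,\rho\gamma^p)\text{-admissible}&\text{for }\gamma\ge1,\\
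(p,\rho\gamma)\text{-admissible}&\text{for }0<\gamma\le1.\end{cases}
\end{equation}

\begin{tw}\label{t1}
{\rm(i)} If Assumptions \ref{a1}--\ref{a4} hold and $\lambda<r_p$, then $\{Z_t\}$ is geometrically ergodic. More precisely, there are an invariant probability $\Pi$ and constants $\theta>0$, $\beta<1$, $C$ such that
\[
\|P^t((i,x),\cdot)-\Pi\|_{TV}\le C(1+\|x\|^{2\theta})\beta^t\quad\text{for all }i,x,t.
\]
{\rm(ii)} Let $p\ge2$ and $\rho>r_p$, and fix any innovation laws satisfying Assumption \ref{a3}. There is a model with finitely many iid regimes, $\sigma_k=A_k=1$ and infinitely differentiable Lipschitz trends, such that $\lambda\le\rho$ and $\|\X_t\|\to\infty$ almost surely from every starting point.
\end{tw}

\noindent Proof. Steps 1 and 2 prove (i), and Steps 3--6 prove (ii).

\step{1.} \emph{Bounded sets are small.} Fix $L>0$. Given $Q_1=k$ and $\X_0=x$, the density of $X_1$ at $u$ is
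\[
E\Bigl[\frac1{\sigma_k(x)}f\Bigl(\frac{u-m_k(x)-A_k(x)\iota_1^2}{\sigma_k(x)}\Bigr)\Bigr].
\]
Restricting to $|\iota_1|\le2$, we see that it is bounded below by a positive constant for $\|x\|\le L$ and $|u|\le L$. Choose $n_0\ge p$ such that all powers of $(a_{ik})$ from the $n_0$th onwards have positive entries. Counting only paths that stay in $[-L,L]$, we obtain for each $n\ge n_0$ a constant $c>0$ such that
\begin{equation}\label{minor}
P^n((i,x),\{k\}\times B)\ge c\,\mathrm{Leb}(B\cap[-L,L]^p)\qquad(\|x\|\le L).
\end{equation}

\step{2.} \emph{A geometric drift.} Choose $\lambda<\rho_1<\rho_2<r_p$ and $\eta\in(0,1)$ with $\lambda+3\eta\le\rho_1$. Let $\gamma=(\rho_2/\rho_1)^{1/p}>1$. By \eqref{scale}, every $(p,\rho_1)$-admissible sequence satisfies $E\log Y_t\le-t\log\gamma$. Fix $n\ge n_0$ with $(n+1)\log\gamma\ge1-\log\eta$. By Assumption \ref{a4} there is $b>0$ such that, in the natural filtration of $\{Z_t\}$,
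\begin{equation}\label{second}
E(X_t^2\mid\F_{t-1})\le(\lambda+\eta)\|\X_{t-1}\|^2+b .
\end{equation}
Start the chain from $(i,x)$ with $\|x\|^2\ge b\eta^{-n-1}$. Put $Y_0=1$,
\[
Y_t=X_t^2/\|x\|^2+\eta M_{t-1}\qquad(1\le t\le n+1),
\]
and $Y_t=0$ afterwards. For $t\le n$ we have $\|\X_t\|^2\le\|x\|^2M_t$ and $M_t\ge\eta^t$, hence also $b/\|x\|^2\le\eta M_t$. So \eqref{second} makes $\{Y_t\}$ a $(p,\rho_1)$-admissible sequence. As $Y_{n+1}\ge\eta M_n$, it follows that $E\log M_n\le-1$.

For $0<\theta\le1/2$, Taylor's formula gives
\[
M_n^\theta\le1+\theta\log M_n+\tfrac12\theta^2(\log M_n)^2\max(1,M_n^{1/2}).
\]
Since $M_n\ge\eta^n$ and $EM_n\le(1+\rho_1)^n$, the expectation of the last term is at most $\theta^2$ times a constant independent of $(i,x)$. Thus $EM_n^\theta\le1-\theta/2$ for one small $\theta$ and all the starting points under consideration. Let $V(i,x)=1+\|x\|^{2\theta}$. By \eqref{second}, $P^nV$ is bounded on bounded sets. Therefore
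\[
P^nV\le(1-\theta/2)V+b'
\]
everywhere, for some constant $b'$.

Harris' theorem states that a kernel with such a drift, and with a minorization on every sublevel set of $V$, has a unique invariant probability, to which it converges in total variation at a geometric rate with prefactor proportional to $V$ \cite[Theorem 1.2]{HM}; see also \cite[Chapters 15--16]{MT}. By \eqref{minor} it applies to $P^n$. Uniqueness gives $\Pi P=\Pi$, and $P$ does not increase total variation distances. This proves (i).

\step{3.} \emph{Reduction to a finite tree.} Choose $r_p<\rho_0<\rho$, so that $\rho_0$ is not safe. For $y\in[0,\infty)^p$ put $J_0(y)=\log y_1$ and
\[
J_{n+1}(y)=\max\Bigl\{\log y_1,\ \sup_\xi EJ_n(\xi\|y\|,y_1,\dots,y_{p-1})\Bigr\},
\]
where $\xi\ge0$ takes finitely many values and $E\xi\le\rho_0$. By induction, $J_n$ is lower semicontinuous, hence Borel, and $J_n(y)\le\log\|y\|+n\log(1+\rho_0)$.

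Fix $y\ne0$. If $\rho_0$ is replaced by $s>0$ in the constraint on $\xi$, the supremum becomes a finite, concave, nondecreasing function of $s$. A supporting line at $s=\rho_0$ is nondecreasing and lies above $J_n(s\|y\|,y_1,\dots,y_{p-1})$ for all $s\ge0$. Hence the supremum is unchanged if arbitrary laws of $\xi$ are allowed. Backward induction now gives $E\log Y_\tau\le J_n(1,0,\dots,0)$ for every $(p,\rho_0)$-admissible sequence and every stopping time $\tau\le n$. So $J_n(1,0,\dots,0)>0$ for some $n$.

Choosing nearly optimal variables $\xi$, we obtain a finite rooted tree with positive branch probabilities and values $Y_v\ge0$ at its nodes. The root has value $1$, and the expected logarithm of the value at the terminal leaf is positive. At each internal node $v$, the mean value of the children is at most $\rho_0M_v$, where $M_v$ is the largest value among $v$ and its ancestors at distance at most $p-1$.

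Take $0<s<\rho-\rho_0$ and add $s^d$ to the value of each node of depth $d\ge1$. All values become positive, the expected terminal logarithm remains positive, and the mean value of the children of $v$ is now at most $(\rho_0+s)M_v<\rho M_v$. These inequalities are strict. After a small perturbation we may therefore also assume that the numbers
\[
c_v=\bigl(Y_v/Y_{\mathrm{parent}(v)}\bigr)^{1/2},\qquad v\ne\text{root},
\]
are all distinct. The ratio of two consecutive observations will then tell the model where it is in the tree.

\step{4.} \emph{Construction of the model.} For each internal node, divide $[0,1)$ into consecutive intervals whose lengths are its branch probabilities. Let $I_1,\dots,I_K$ be the common refinement of these partitions. Let the $Q_t$ be iid with $P(Q_t=k)=\pi_k=|I_k|$. For an internal node $v$, let $v[k]$ be the child whose interval contains $I_k$. For a leaf $v$, put $v[k]=\text{root}[k]$.

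Call $w=(w_1,\dots,w_{p-1})$ a \emph{path} if its entries are nodes other than the root and each $w_j$, $j<p-1$, equals $w_{j+1}[k]$ for some $k$. Put $c(w)=(c_{w_1},\dots,c_{w_{p-1}})$. For $x\in(0,\infty)^p$ put $R(x)=(x_1/x_2,\dots,x_{p-1}/x_p)$. We claim that $R(x)=c(w)$ implies
\begin{equation}\label{budget}
\sum_k\pi_k\,c_{w_1[k]}^2\,x_1^2<\rho\|x\|^2 .
\end{equation}
If $w_1$ is a leaf, this follows from the inequality at the root. Let $w_1$ be internal, of depth $d$. A node of depth at least $2$ can be preceded in a path only by its parent. Hence, for $j\le\min(d,p-1)$, the ratio $x_{j+1}^2/x_1^2$ equals the value of the $j$th ancestor of $w_1$ divided by $Y_{w_1}$. So $\|x\|^2/x_1^2\ge M_{w_1}/Y_{w_1}$, and \eqref{budget} follows from the inequality at $w_1$.

Let $\mu>0$ be the expected terminal logarithm of the tree divided by six times the expected depth of the terminal leaf. Choose $\delta>0$ so small that the closed cubes $\|r-c(w)\|\le2\delta$ are disjoint subsets of $(0,\infty)^{p-1}$, that \eqref{budget} holds whenever $R(x)$ is in the cube of $w$, and that $c_v-\delta\ge c_ve^{-\mu}$ for all $v$. Take smooth functions $\chi$ and $\chi_0$ with values in $[0,1]$ such that $\chi=1$ on $\{\|r\|\le\delta\}$, $\chi=0$ on $\{\|r\|\ge2\delta\}$, $\chi_0=0$ on $(-\infty,1/2]$ and $\chi_0=1$ on $[1,\infty)$. Define
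\[
m_k(x)=x_1\chi_0(x_1)\sum_w c_{w_1[k]}\,\chi\bigl(R(x)-c(w)\bigr)
\]
on $(0,\infty)^p$, and $m_k=0$ elsewhere. On the support of $m_k$, all coordinates are comparable to $x_1\ge1/2$. Hence $m_k$ is smooth and has a bounded gradient. By \eqref{budget}, $\sum_k\pi_km_k^2(x)\le\rho\|x\|^2$. With $\sigma_k=A_k=1$, the remaining terms in the definition of $\lambda$ are $O(\|x\|)$, so $\lambda\le\rho$.

\step{5.} \emph{Escape from an open set.} Fix a path $w$ whose first entry is a leaf. Put $v_0=w_1$, $v_t=v_{t-1}[Q_t]$ and $S_t=\sum_{s=1}^t\log c_{v_s}$. The sequence $\{v_t\}$ makes independent passages through the tree. In each of them $S_t$ gains half the logarithm of the terminal value. By the law of large numbers, $S_t/t\to3\mu$ almost surely. Let $\zeta_t=\epsilon_t+\iota_t^2$. By the Borel--Cantelli lemma, $e^{-\mu t}\zeta_t\to0$ almost surely. So for a large $D$ the event
\[
\bigl\{S_t\ge2\mu t-D\ \text{ and }\ |\zeta_{t+1}|\le De^{\mu t}\ \text{ for all }t\ge0\bigr\}
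\]
has probability at least $1/2$.

Start from any $x$ in the nonempty open set
\[
O=\{x\in(0,\infty)^p:\ \|R(x)-c(w)\|<\delta,\ x_1>e^D\max(1,D/\delta)\}.
\]
On the above event we show by induction that $X_t\ge x_1e^{S_t-\mu t}$ and that $R(\X_t)$ is within $\delta$ of $c(w')$ for a path $w'$ with first entry $v_t$. If this holds at time $t$, then $X_t\ge\max(1,D/\delta)e^{\mu t}$. Consequently
\[
X_{t+1}=c_{v_{t+1}}X_t+\zeta_{t+1},\qquad|\zeta_{t+1}|\le\delta X_t,
\]
and both assertions hold at time $t+1$. Thus $X_t\to\infty$ with probability at least $1/2$ from every point of $O$, whatever the initial regime.

\step{6.} \emph{Escape from every point.} Let $h(z)$ be the probability that $\|\X_t\|\to\infty$ when $Z_0=z$. By Step 5 and \eqref{minor}, $h$ is bounded away from zero on each bounded set. By L\'evy's zero--one law, $h(Z_t)\to0$ almost surely on the event that $\|\X_t\|$ does not tend to infinity. On that event, however, $Z_t$ visits some bounded set infinitely often. So the event has probability zero. \hfill$\square$

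\subsection{The value of the constant}

Define
\[
T_1=1,\qquad T_{n+1}=T_n\exp\Bigl(\frac1{eT_n}\Bigr).
\]
To four decimals, $T_2=1.4447$, $T_3=1.8636$, $T_4=2.2703$, $T_5=2.6697$ and $T_6=3.0641$.

\begin{tw}\label{t2}
{\rm(i)} $r_p=1/T_p$ for $p\le4$, and $r_p<1/T_p$ for every $p\ge5$.

\noindent{\rm(ii)} For all $p\ge1$,
\[
\frac2{p+2}\le r_p\le\frac e{p+e-1}.
\]
{\rm(iii)} The limit $\Gamma=\lim_{p\to\infty}p\,r_p$ exists, and $2\le\Gamma<2.6$.
\end{tw}

\noindent Proof.

\step{1.} \emph{A binary operation.} For $a,b\ge0$ put
\[
a\oplus b=\begin{cases}b\exp\bigl(a/(eb)\bigr),&a<eb,\\ a,&a\ge eb.\end{cases}
\]
Repeated operations are bracketed from the right, so that $T_n=1\oplus\dots\oplus1$ with $n$ terms. For $b>0$ we have $a\oplus b=b\,\varphi(a/b)$ with $\varphi$ convex and continuously differentiable. With $s=\min(1,a/(eb))$, the partial derivatives in $a$ and $b$ are $e^{s-1}$ and $(1-s)e^s$. This gives the following properties.
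\begin{enumerate}
\item[(a)] The operation is continuous, convex and positively homogeneous. It is nondecreasing and $1$-Lipschitz in each variable.
\item[(b)] Its derivative in $a$ is at least $1/e$ and is nonincreasing in $b$. Also $a\oplus b\ge\max(a,\,b+a/e)$.
\item[(c)] The function $a\mapsto\log(a\oplus b)$ is concave.
\end{enumerate}
By the \emph{$(a,b)$-gamble} we mean a variable $Y$ which, if $a<eb$, equals $eb$ with probability $a/(eb)$ and $0$ otherwise, and which equals $a$ if $a\ge eb$. Its nonzero value is at least $b$, and
\begin{equation}\label{gamble}
EY=a,\qquad E\log\max(Y,b)=\log(a\oplus b).
\end{equation}

\step{2.} \emph{The basic strategy.} The \emph{profile} of an admissible sequence at time $t$ is the vector $U_t=(u_1,\dots,u_p)$ with
\[
u_j=\max\{Y_s:\ s\ge0,\ t-p+j\le s\le t\}.
\]
Thus $M_t=u_1\ge\dots\ge u_p=Y_t$, $U_0=(1,\dots,1)$ and $M_{t+j-1}\ge u_j$. If $Y_{t+1}=y$, the next profile is
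\[
u*y=(u_2\vee y,\dots,u_p\vee y,\,y).
\]
Let $H(u)=u_1\oplus\dots\oplus u_p$, and put $h_j=\rho\,(u_j\oplus\dots\oplus u_p)$, $h_{p+1}=0$. Suppose that $U_t=u\ne0$. The \emph{basic strategy} uses an independent $(\rho u_j,h_{j+1})$-gamble at time $t+j$, for $j=1,2,\dots$, and stops at the first nonzero outcome. (After stopping we always set the sequence equal to zero.) This continuation is admissible, and it stops at the latest at the last $j$ with $u_j>0$. Backward induction with \eqref{gamble} gives
\begin{equation}\label{basic}
E(\log Y_\tau\mid\F_t)=\log\bigl(\rho H(u)\bigr).
\end{equation}
For $t=0$ the right side is $\log(\rho T_p)$, so $r_p\le1/T_p$. By (b), $T_p\ge1+(p-1)/e$. This proves the upper bound in (ii).

\step{3.} \emph{A test for safety.} Let $\Psi\ge0$ be a continuous, nondecreasing, positively homogeneous function of the profile with $\Psi(1,\dots,1)>0$. Suppose that
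\begin{equation}\label{super}
E\log\Psi(u*Y)\le\log\Psi(u)\quad\text{whenever }Y\ge0,\ EY\le\rho u_1 .
\end{equation}
For an admissible sequence and a stopping time $\tau$, the expectation $E\log\Psi(U_{t\wedge\tau})$ is then nonincreasing in $t$. Since $\Psi(U_\tau)\ge Y_\tau\Psi(U_0)$, the number $\rho$ is safe.

\step{4.} \emph{Orders $p\le4$.} For $p=1$, Jensen's inequality gives \eqref{super} with $\rho=1$ and $\Psi(u)=u_1$. Let $2\le p\le4$ and $N=u_2\oplus\dots\oplus u_p$. We shall prove that
\begin{equation}\label{key}
H(u*y)\le(T_py)\oplus N\qquad(y\ge0).
\end{equation}
By (c) and Jensen's inequality, \eqref{key} implies \eqref{super} with $\Psi=H$ and $\rho=1/T_p$. Together with Step 2, this gives $r_p=1/T_p$.

For $y=0$ both sides of \eqref{key} equal $N$. By homogeneity we may otherwise take $y=1$. Let $a_1\ge\dots\ge a_m$ be those of $u_2,\dots,u_p$ which exceed $1$. Then
\[
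H(u*1)=a_1\oplus\dots\oplus a_m\oplus T_{p-m},\qquad N\ge N_0:=a_1\oplus\dots\oplus a_m .
\]
If $m=0$, then $H(u*1)=T_p\le T_p\oplus N$.

Let $m\ge2$, and write $a'=a_{m-1}$, $a=a_m$, $T=T_{p-m}$. The Lipschitz property in (a) gives
\[
H(u*1)-N_0\le a'\oplus(a\oplus T)-a'\oplus a .
\]
By (b) the right side is nonincreasing in $a'$, so it is at most $a\oplus(a\oplus T)-aT_2$. The map $(a,T)\mapsto a\oplus(a\oplus T)$ is convex and homogeneous, hence subadditive. Splitting $(a,T)=(1,T)+(a-1,0)$ bounds it by $T_{p-m+2}+(a-1)T_2$. Therefore
\[
H(u*1)-N_0\le T_p-T_2\le T_p/e,
\]
where the last inequality holds because $(1-1/e)T_4<1.44<T_2$. Now (b) gives \eqref{key}.

Let $m=1$, and write $a=a_1$, $T=T_{p-1}$. We need $a\oplus T\le T_p\oplus a$. If $a\ge eT$, the left side is $a$ and there is nothing to prove. Otherwise put $s=a/T\in(0,e)$. Since $T_p<e<ea$,
\[
\log\frac{T_p\oplus a}{a\oplus T}=\log s+\frac{\omega/s-s}{e},\qquad
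\omega=\frac{T_p}{T_{p-1}}\ge\exp\Bigl(\frac1{eT_3}\Bigr)>1.21 .
\]
It suffices to show that $q(s)=\log s+(1.21/s-s)/e$ is positive on $(0,e]$. We have $q(0+)=\infty$, $q(e)=1.21/e^2>0$ and
\[
q'(s)=-\frac{s^2-es+1.21}{es^2}.
\]
The only interior local minimum is at $s_0=(e-\Delta)/2$, where $\Delta=\sqrt{e^2-4.84}\in(1.596,1.597)$. There $s_0>0.56$ and $q(s_0)=\log s_0+\Delta/e>-0.580+0.587>0$. This proves \eqref{key}.

\step{5.} \emph{Orders $p\ge5$.} There is a number $a>1$ with $T_p/e\le a\le T_p$ and
\begin{equation}\label{fail}
a\oplus T_{p-1}>T_p\oplus a .
\end{equation}
For $p=5$ take $a=5/4$; the two sides are $2.780\ldots$ and $2.742\ldots$. For $p\ge6$ we have $T_p>e$, and we take $a=T_p/e$. The right side is then $T_p=1\oplus T_{p-1}<a\oplus T_{p-1}$.

Let $\rho=1/T_p$ and follow the basic strategy from time $0$; its value is $0$. With positive probability the first $p-2$ outcomes vanish. The profile is then $(1,1,0,\dots,0)$, and the conditional value is $\log(\rho T_2)=\log\rho+1/e$. On this event we change the strategy. Put $y=1/a$, so that $\rho\le y\le e\rho$ and $y<1$. Let the next term be $y$ with probability $\rho/y$ and $0$ otherwise. In either case, apply the basic strategy to the new profile.

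After the outcome $0$ the profile is $(1,0,\dots,0)$, and \eqref{basic} gives the value $\log\rho$. After the outcome $y$ the profile is $(1,y,\dots,y)$, and by \eqref{fail} the value is
\[
\log\bigl(\rho y\,(a\oplus T_{p-1})\bigr)>\log\bigl(\rho y\,(T_p\oplus a)\bigr)=\log(y\oplus\rho)=\log\rho+\frac y{e\rho}.
\]
The average of the two values exceeds $\log\rho+1/e$. Hence the modified strategy has $E\log Y_\tau>0$. By \eqref{scale}, $\gamma\rho$ is not safe for $\gamma<1$ close to $1$. So $r_p<1/T_p$, and (i) is proved.

\step{6.} \emph{The lower bound in {\rm(ii)}.} Let $\rho=2/(p+2)$, and for $z\ge0$ put
\[
b(z)=\max(1-z,\,e^{\rho-1}),\qquad G(z)=z+\rho\,b(z),\qquad\Lambda(z)=\int_0^z\frac{ds}{b(s)} .
\]
The function $G$ is convex and increasing, and $\Lambda(1)=2-\rho$. Since $b$ is $1$-Lipschitz, the trapezoid bound for the convex function $1/(1-s)$ gives
\[
\Lambda(G(z))-\Lambda(z)\le\int_0^\rho\frac{ds}{1-s}\le\frac{\rho(2-\rho)}{2(1-\rho)}=\frac{2-\rho}p .
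\]
So the $p$th iterate of $G$ at $0$ is at most $1$. Put $g_0=0$, $g_j=G(g_{j-1})$ for $1\le j<p$, and $g_p=1$. This sequence is increasing, and $g_j\ge G(g_{j-1})$ for all $1\le j\le p$. With $u_{p+1}=0$, define
\[
\Psi(u)=\sum_{j=1}^p(g_j-g_{j-1})u_j=\sum_{j=1}^pg_j(u_j-u_{j+1}).
\]

To check \eqref{super} we may assume that $u_1=1$. The differences $u_j-u_{j+1}$ then form a probability vector. Let
\[
z=\Psi(u*0)=\sum_{j=1}^pg_{j-1}(u_j-u_{j+1}),\qquad b=b(z).
\]
By convexity of $G$, we have $\Psi(u)\ge G(z)$. The function $y\mapsto\Psi(u*y)$ is convex, equals $z$ at $0$, and equals $y$ for $y\ge1$. Hence $\Psi(u*y)\le\max(z+by,\,y)$.

Let $\ell$ be the tangent line to $y\mapsto\log(z+by)$ at $y=\rho$. It lies above that function. We claim that it also lies above $\log y$. The minimum of $\ell(y)-\log y$ is attained at $y=G(z)/b$ and equals
\[
\log b+\frac z{z+b\rho}.
\]
If $b=1$, this is nonnegative. Otherwise $b=e^{-s}$ with $0<s\le1-\rho$, and $z\ge1-b$ gives
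\[
\frac z{z+b\rho}\ge\frac1{1+\rho/(e^s-1)}\ge\frac s{s+\rho}\ge s,
\]
which proves the claim. As $\ell$ is increasing, $EY\le\rho$ implies
\[
E\log\Psi(u*Y)\le\ell(\rho)=\log G(z)\le\log\Psi(u).
\]
Thus $\rho$ is safe, and (ii) is proved.

\step{7.} \emph{Existence of the limit.} Let $0<r<r_p$ and $k\ge1$, and define $\rho$ by $(1+\rho)^k=1+r$. Given a $(kp,\rho)$-admissible sequence, put $B_0=1$ and
\[
B_n=\max\{Y_t:\ (n-1)k<t\le nk\}\qquad(n\ge1).
\]
For $t=(n-1)k$, the variable $M_t$ is the maximum of those of $B_{n-1},\dots,B_{n-p}$ whose indices are nonnegative. The sums $W_j=M_t+Y_{t+1}+\dots+Y_{t+j}$ satisfy $W_j\ge M_{t+j}$. Hence $E(W_k\mid\F_t)\le(1+\rho)^kM_t$. Since $B_n\le W_k-M_t$, the sequence $\{B_n\}$ is $(p,r)$-admissible for the filtration $\{\F_{nk}\}$.

If $\tau$ is a bounded stopping time, then $\lceil\tau/k\rceil$ is a stopping time of this coarser filtration, and $Y_\tau\le B_{\lceil\tau/k\rceil}$. So $\rho$ is safe for order $kp$. Letting $r\uparrow r_p$, we get
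\[
r_{kp}\ge(1+r_p)^{1/k}-1\ge k^{-1}\log(1+r_p).
\]
Because $r_n$ is nonincreasing in $n$, it follows that $\liminf_n n\,r_n\ge p\log(1+r_p)$ for every $p$. By (ii), $p\log(1+r_p)-p\,r_p\to0$. Hence $\Gamma$ exists, and (ii) gives $\Gamma\ge2$.

\step{8.} \emph{The bound $\Gamma<2.6$.} Let $\rho=c/p$ with $c>e-1$. For $j=p,p-1,\dots,1$ in turn, until the first nonzero outcome, let $Y_{p-j+1}$ equal $\rho j$ with probability $1/j$ and $0$ otherwise. This is admissible. The index $j$ of the nonzero outcome is uniform on $\{1,\dots,p\}$. At that moment $u_1,\dots,u_{j-1}\ge1$, and all entries of the profile are at least $\rho j$. By (b),
\[
H(u)\ge\frac1e\sum_iu_i\ge\frac{j-1+(p-j+1)\rho j}e .
\]
We now either stop or apply the basic strategy, whichever has the larger value. By \eqref{basic},
\[
E\log Y_\tau\ge\frac1p\sum_{j=1}^p\Bigl[\log(\rho j)+\log^+\frac{1-1/j+\rho(p-j+1)}e\Bigr].
\]
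As $p\to\infty$, the right side tends to
\[
\log c-1+\int_0^1\log^+\frac{1+cs}e\,ds=\log c-1+\frac{(1+c)(\log(1+c)-2)+e}{c}.
\]
At $c=2.6$ this exceeds $-0.0445+0.0498>0$. By continuity it is positive for some $c<2.6$. For this $c$ and all large $p$, the number $c/p$ is not safe, so $\Gamma\le c$. \hfill$\square$

\medskip
Theorem~\ref{t2} shows that $r_p>1/p$ for all $p\ge2$. In the gap between these two numbers, ergodicity persists but the variance may be lost.

\begin{tw}\label{t3}
Let $p\ge2$. Under Assumptions \ref{a1}--\ref{a4}, if $\lambda<1/p$, then the stationary process has $EX_t^2<\infty$. For every $\rho\in(1/p,r_p)$ there is a geometrically ergodic model with two regimes and $\lambda=\rho$ whose stationary process has $EX_t^2=\infty$.
\end{tw}

\noindent Proof.

\step{1.} Let $\lambda<1/p$. Use \eqref{second} with $p(\lambda+\eta)<1$, and bound $\|\X_{t-1}\|^2$ by $\sum_{j=1}^pX_{t-j}^2$. This shows that $\sup_tEX_t^2<\infty$ for any fixed starting point. Theorem~\ref{t1}(i) and Fatou's lemma give the first assertion.

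\step{2.} Let $1/p<\rho<r_p$, and choose $\alpha\in(0,1)$ with $\rho\sum_{j=0}^{p-1}(1-\alpha)^j>1$. Take iid regimes with $P(Q_t=1)=\alpha=1-P(Q_t=2)$, and put
\[
m_1(x)=\sqrt{\rho/\alpha}\,\|x\|,\qquad m_2=0,\qquad\sigma_k=A_k=1 .
\]
Then $\lambda=\rho$, so the model is geometrically ergodic. For the stationary process put $s=E(X_t^2\,\mathbb{I}_{\{Q_t=1\}})$. By \eqref{model}, $s\ge\rho E\|\X_{t-1}\|^2>0$. The events $\{Q_{t-j}=1,\ Q_{t-j+1}=\dots=Q_t=2\}$, $0\le j<p$, are disjoint. On the $j$th of them we use $\|\X_t\|^2\ge X_{t-j}^2$, and obtain
\[
s\ge\rho E\|\X_t\|^2\ge s\,\rho\sum_{j=0}^{p-1}(1-\alpha)^j .
\]
This forces $s=\infty$. \hfill$\square$

\section{Summary and remarks}

Under Assumptions \ref{a1}--\ref{a4}, the best constant in the maximum-norm second moment condition for skewed SV-CHARME models of order $p$ is $r_p$. It equals $1$ only for $p=1$, and it decreases like $\Gamma/p$. In this precise sense the restriction to one lag in \cite{RS} does lose generality. The loss needs neither heavy tails nor irregular coefficients, since the transient examples can have Gaussian innovations, constant volatility and smooth trends.

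For $p\ge2$ and $\rho>1/T_p$, the tree in the proof of Theorem~\ref{t1} can be taken from the basic strategy. It has $p-1$ binary branchings, so at most $p$ regimes are needed. In particular, the constant $e^{-1/e}$ is sharp already for two lags and two regimes.

A geometric drift inequality with a function comparable to $1+\|x\|^2$ implies a finite stationary variance. By Theorem~\ref{t3}, no such inequality can hold throughout the class $\lambda<\rho$ when $\rho>1/p$. For large $p$, Theorem~\ref{t1} enlarges the range $\lambda<1/p$ by a factor tending to $\Gamma\ge2$, and no further enlargement is possible.

We have not treated the boundary case $\lambda=r_p$. Closed forms for $r_p$ with $p\ge5$, and the exact value of $\Gamma$, also remain open.

\end{document}
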